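# The Minimax Rate for the Average Derivative when the Convex Support is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for estimating the average derivative $\delta=E(Dm(X))$ from $T$ observations when the $l\ge2$ regressors have an unknown compact convex support. The density is assumed to be sufficiently smooth and bounded away from zero on the support, whose boundary need not be smooth. If the regression function $m$ has two bounded derivatives, the rate is $T^{-2/5}$ for $l\le8$, as with a known support, and $T^{-6(l+2)/((l+1)(l+8))}$ for $l\ge9$. With an integer number $s\ge2$ of derivatives, the known-support rate is attainable exactly when $l\le2s+4$. We also find how many further observations of the regressors alone restore that rate. The bounds match up to constants, and the lower bound holds for uniform regressors and normal errors.

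JEL codes: C13, C14

Keywords: Average derivative, Minimax lower bound, Unknown support, Convex hull

# 1 Introduction

Consider independent observations from the regression model

$$Y_i=m(X_i)+u_i,\qquad E(u_i\mid X_i)=0,\qquad i=1,\dots,T,$$

where $X_i\in\mathbb R^l$, $l\ge2$, has a density $f$ with compact support $S$. Writing $D$ for the gradient, the average derivative is

$$\delta=E(Dm(X))=\int_S Dm(x)f(x)\,dx .$$

It measures the mean marginal effect of the regressors, and in an index model it is proportional to the index coefficients.

Härdle and Stoker (1989) estimate $\delta$ at the rate $T^{-1/2}$ when $f$ is smooth and vanishes on the boundary of $S$. Banerjee (2002, 2007) drops the boundary condition. He wants to cover uniform regressors, and to compare average derivatives across regions of the data. His estimator averages least squares slopes over the bins contained in $S$, so its definition refers to the support. With several regressors the support is itself an unknown nonparametric object. We ask how well $\delta$ can be estimated in this situation by any method.

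If $f=f_01_S$ with $f_0$ smooth, then

$$\delta=\int_S D(f_0m)\,dx-E\left(Y\,\frac{Df_0(X)}{f_0(X)}\right).\tag{1}$$

The first term is an integral of $f_0m$ over the boundary of $S$. Both the integrand and the surface are unknown, and neither causes a curse of dimensionality by itself. If $m$ is known, the sample mean of $Dm(X_i)$ has error of order $T^{-1/2}$. If $S$ is known, $f_0$ is smooth enough and $m$ has $s$ derivatives, the rate is $T^{-s/(2s+1)}$ in every dimension.

We show that the two together do cause one. Suppose that the regressors are observed on $N\ge T$ units in all, and the response on $T$ of them. The usual case is $N=T$. For convex $S$, a sufficiently smooth positive $f_0$ and an integer $s\ge2$, the minimax rate is

$$\epsilon=\max\left\{T^{-\frac{s}{2s+1}},\ \left(T\,N^{\frac{l+3}{l+1}}\right)^{-\frac{s+1}{l+2s+4}}\right\}.\tag{2}$$

Section 2 constructs the estimator. Section 3 states the results and gives the example behind the lower bound. The proofs are in the Appendix.

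# 2 Method of Estimation

Two lines of earlier work bear on (1). The first concerns an unknown integrand. Yu (2014) shows that, when the density is positive on the boundary, the direct estimator of $\delta$ is slower than $T^{-1/2}$ but free of the curse of dimensionality. Chen and Gao (2025) obtain the minimax rate $T^{-s/(2s+1)}$ for the integral of a regression function over a known hypersurface.

The second concerns an unknown set and a known integrand. Gayraud (1997), Baldin and Reiß (2016) and Reiß and Selk (2017) estimate the set and then correct for the missing part by counting observations. We use this correction, and combine it with the responses in a second order U-statistic, as Robins et al. (2008) do for other bilinear functionals.

To see the idea, write a piece of the boundary as a graph $t=g(z)$, and let $\hat g\le g$ be the corresponding piece of a sample convex hull. For a smooth function $F$,

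$$\int F(z,g(z))\,dz=\int F(z,\hat g(z))\,dz+\iint_{\hat g(z)<t\le g(z)}\partial_tF(z,t)\,dt\,dz .$$

Fresh observations that fall outside the hull sample the last region, and at each of them we estimate $\partial_tF$ from nearby responses. We do this at a sequence of bandwidths. At the finer ones, responses are also borrowed from further along the boundary, wherever convexity guarantees that the kernel stays in $S$.

The construction uses the smoothness $s$ of $m$, the smoothness $\beta=s(l+2)+1$ of $f_0$, and the bound $M$ in the assumptions of Section 3. Put $k=l-1$. Take disjoint groups $I_1,\dots,I_4$ of $\lfloor N/5\rfloor$ observations each, and a further group $I_5$ of $\lfloor T/5\rfloor$ observations with responses.

**Step 1: an inner ball.** Let $r=1/(6l^{3/2}M)$. Find a closed ball $\mathbb B$ of radius $r$ in the convex hull of group $I_1$, and move the origin to its centre. If there is no such ball, set $\hat\delta=0$.

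**Step 2: the density.** Let $h_f=N^{-1/(2\beta+l)}$. For $x\in S$, the ball $(1-h_f)x+h_f\mathbb B$ lies in $S$. Consider the $L^2$ projection of $f$, on this ball, onto polynomials of degree below $\beta$. Estimate its orthonormal coefficients by sample means over $I_2$. Let $\hat f(x)$ and $\widehat{Df}(x)$ be the value and gradient at $x$ of the estimated polynomial, truncated to $[1/M,M]$ and $[-M,M]^l$.

**Step 3: local graphs.** For a unit vector $e$, write $(z,t)$ for $z+te$ with $z\perp e$, and let $O_e=\{|z|<r/4,\ t>0\}$. A point $x\ne0$ belongs to $O_e$ for every $e$ near $x/|x|$. Hence there is a fixed finite smooth partition of unity on $\{|x|\le\sqrt l\}$ with the following properties. One member has compact support in the interior of $\mathbb B$. Every other member $\chi$ has compact support in $O_e$ for all $e$ in some basis of unit vectors. Denoting the dual basis vectors by $e^*$, we get

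$$\int_SD(f_0m)\,dx=\sum_{(\chi,e)}e^*\,\theta(\chi,e),\qquad \theta(\chi,e)=\int_{\Omega_0}F(z,g(z))\,dz.\tag{3}$$

Here $F=\chi f_0m$ and $g(z)=\max\{t:(z,t)\in S\}$. We write $\Omega_0,\Omega_1,\Omega_2$ for the closed balls in $e^\perp$ with centre $0$ and radii $r/4,r/3,r/2$.

Fix a pair $(\chi,e)$. Define $\hat g$ like $g$, with $S$ replaced by the convex hull of $\mathbb B$ and group $I_3$. Both functions are concave on $\{|z|\le r\}$, with values in $[0,\sqrt l]$. On $\Omega_2$ they are therefore Lipschitz with constant $L=2\sqrt l/r$, and $r/2\le\hat g\le g$ there.

**Step 4: bandwidths.** With $\epsilon$ as in (2), put

$$\rho=\epsilon^{1/(s+1)},\qquad v=\epsilon^{1/s},\qquad b=N^{-2/(k+2)},\qquad \tau=N^{-2/(k+3)} .$$

Let $v_j=2^{-j}\rho$ for $0\le j\le J$, where $J$ is the first index with $v_J\le v$. The bandwidths along the boundary are $\rho_j=\rho^{1-j/J}(\rho^+\rho^-)^{j/(2J)}$, where

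$$\rho^+=\min\{v^{1/2},v\tau^{-1/2}\},\qquad \rho^-=\left(\frac{b}{TNv^{2s+3}}\right)^{1/k}.$$

**Step 5: kernels.** Let $K$ be smooth and supported in $\{|z|\le1/L,\ 2\le t\le3\}$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_v(x)=v^{-l}K(x/v)$, $\Psi_0=K_{v_0}$, and $\Psi_j=K_{v_j}-K_{v_{j-1}}$ for $j\ge1$.

For $j\ge1$, let $\nu_j$ be the uniform distribution on $\{w\in e^\perp:|w|\le\rho_j\}$. Put $\tau_j=\tau$, $R_j=1+2\tau/v_j$, and

$$V_j(z,w)=\hat g(z)-\frac{R_j\,\hat g(z+w)+\hat g(z-R_jw)}{R_j+1},$$

$$G_j=\{(z,w):z\in\Omega_0,\ |w|\le\rho_j,\ V_j(z,w)\le v_j/2,\ V_j(z,-w)\le v_j/2\}.$$

Thus $G_j$ lists the places and directions in which the hull is nearly flat. For $j=0$, let $\nu_0$ be the point mass at $0$, $\tau_0=\infty$ and $G_0=\Omega_0\times\{0\}$. Define

$$A_j(x')=\int_{G_j}\Psi_j\big((z,\hat g(z))-x'\big)\,dz\,\nu_j(dw).$$

For $x=(y,\hat g(y)+t)$ with $y\in\Omega_1$ and $0<t\le\tau_j$, define

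$$B_j(x,x')=\int 1_{G_j}(y-w,w)\,\partial_e\Psi_j\big((y-w,\hat g(y-w)+t)-x'\big)\,\nu_j(dw).$$

For all other $x$, put $B_j(x,x')=0$.

**Definition 1** *Let $\hat\theta(\chi,e)=\sum_{j=0}^J\hat\theta_j$, where*

$$\hat\theta_j=\frac1{|I_4||I_5|}\sum_{i\in I_4}\sum_{i'\in I_5}\chi(X_{i'})Y_{i'}\left\{A_j(X_{i'})+\frac{B_j(X_i,X_{i'})}{\hat f(X_i)}\right\}.$$

*The estimator of the average derivative is*

$$\hat\delta=\sum_{(\chi,e)}e^*\,\hat\theta(\chi,e)-\frac1{|I_5|}\sum_{i\in I_5}Y_i\,\frac{\widehat{Df}(X_i)}{\hat f(X_i)} .$$

# 3 Minimax properties and comparison with a known support

## 3.1 Large Sample Results

Fix integers $l\ge2$ and $s\ge2$, and numbers $M\ge2$ and $\sigma>0$. Let $\mathcal P$ be the set of distributions of $(X,Y)$ that satisfy the following assumptions.

**A1** The support $S\subset[0,1]^l$ is compact and convex, and $f=f_01_S$ with $f_0\ge1/M$ on $S$. The partial derivatives of $f_0$ of orders $0,\dots,\beta$, where $\beta=s(l+2)+1$, are continuous and bounded by $M$ on $\mathbb R^l$.

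**A2** The partial derivatives of $m$ of orders $0,\dots,s$ are continuous and bounded by $M$ on $\mathbb R^l$.

**A3** $E(u\mid X)=0$ and $E(u^2\mid X)\le\sigma^2$.

All of $S$, $f_0$ and $m$ are unknown. The support may have corners, ridges and flat faces. The strong smoothness of $f_0$ isolates the effect of the boundary, and we do not claim that this value of $\beta$ is the smallest possible.

Below, $c$ and $C$ are positive constants that depend only on $l,s,M,\sigma$. All statements hold for $T$ above a threshold depending on the same quantities, and for every $N\ge T$.

**Theorem 1** *The estimator of Definition 1 satisfies*

$$\sup_{\mathcal P}E|\hat\delta-\delta|\le C\epsilon .$$

*If $S$ is given, there is an estimator whose risk under A1 to A3 is at most $CT^{-s/(2s+1)}$.*

**Theorem 2** *For every estimator $\tilde\delta$ there is a distribution in $\mathcal P$, with $X$ uniform on $S$ and $u\sim\mathcal N(0,\sigma^2)$ independent of $X$, under which*

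$$\Pr(|\tilde\delta-\delta|\ge c\epsilon)\ge1/4 .$$

*If $S$ is fixed at $[0,1]^l$, the same holds with $T^{-s/(2s+1)}$ in place of $\epsilon$.*

**Corollary 1** *Over $\mathcal P$, the known-support rate $T^{-s/(2s+1)}$ is attainable if and only if $N\ge T$ is at least of order $T^\alpha$, where*

$$\alpha=\frac{(l+1)(sl+s-1)}{(l+3)(s+1)(2s+1)} .$$

*For $N=T$ this happens exactly when $l\le2s+4$. For $N=T$ and $l\ge2s+5$ the minimax rate is*

$$T^{-\frac{2(s+1)(l+2)}{(l+1)(l+2s+4)}}.$$

Table 1 gives some values for $s=2$.

## 3.2 The Example

Suppose that the second term in (2) is the larger. We construct two priors, labelled $+$ and $-$, under which the last coordinate $\delta_l$ has opposite signs. Small ripples in the boundary are correlated with ripples in $m$. Larger random waves in the boundary hide the height at which the ripples occur.

**Scales.** Let $h=1/\lceil N^{1/(k+2)}\rceil$, which is of order $b^{1/2}$. In the present case $\rho^{k+2s+5}=b/(TN)=b^{(k+4)/2}/T$, so

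$$(\rho/b^{1/2})^{k+4}=1/(T\rho^{2s+1})\le T^{-1/(s+1)} .$$

We can therefore choose $\varrho\in[\rho/2,\rho]$ with $h/(2\varrho)$ an integer. Put $H=\kappa h^2$ and $a=\kappa\varrho^2$, where $\kappa\in(0,1)$ is a small constant.

Divide $[0,1]^k$ into *blocks* of side $h$. Divide the central cube of side $h/2$ in each block into *cells* of side $\varrho$. By translating and rescaling fixed smooth functions, choose:

- for each block, a function $0\le\Phi\le1$ supported in its interior and equal to one on the central cube;
- for each cell, a function $|\phi|\le1$ supported in its interior, with $\int\phi=0$ and $\int\phi^2=c\varrho^k$.

Let $0\le\omega\le1$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$.

**Model.** Let $g_*(z)=3/4-|z|^2/(8k)$, write $x=(z,x_l)$ and $t=x_l-g_*(z)$, and take

$$S=\{x:z\in[0,1]^k,\ 0\le x_l\le g_*(z)+\gamma(z)\}.$$

The functions $\gamma$ and $m$ are drawn independently across blocks. With probability $1/2$ a block is *idle*: $\gamma=2H\Phi$ on it, and $m=0$ above it. Otherwise draw $U$ uniformly from $[0,1]$. Outside the central cube put $\gamma=HU\Phi$ and $m=0$. For each cell independently, draw $(\xi,\zeta,\eta)\in[-1,1]^3$ and put

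$$\gamma(z)=HU+a\xi\phi(z),$$

$$m(x)=\kappa\varrho^{s-1}\phi(z)\,\omega\!\left(\frac{t-HU}{\varrho}\right)\big[\zeta(t-HU)+\eta a\phi(z)\big].\tag{4}$$

Set $m=0$ for $z\notin[0,1]^k$. Under the two priors, $(\xi,\zeta,\eta)$ has density $\frac18\pm Q$, where

$$Q=\partial_\xi\big[(\partial_\zeta-\xi\partial_\eta)W\big].\tag{5}$$

Here $W\ge0$ is a fixed nonzero smooth function with compact support in $(-1,1)^3$. It is invariant under $(\zeta,\eta)\mapsto(-\zeta,-\eta)$ and small enough that $|Q|\le1/8$.

The second derivatives of $\gamma$, and the derivatives of $m$ up to order $s$, are $O(\kappa)$. For small $\kappa$, therefore, $S$ is convex, its volume lies in $[1/2,1]$, and A1 and A2 hold with uniform $X$.

The form (5) is the main point of the construction. The value of $m$ on the boundary is proportional to $\xi\zeta+\eta$, whose mean is $\pm\int W$. Yet the likelihood of a cell is the same under both priors unless there are two distinct observations above it, one with $|t-HU|\le a$ and another, carrying a response, with $|t-HU|\le2\varrho$ (see the proof of Lemma 6). Averaging over $U$ gains a further factor $a/H$ in the squared Hellinger distance (Lemma 7).

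## 3.3 Comparisons with Earlier Results

For $s=2$, the distributions in Theorem 2 satisfy assumptions A1 to A3 of Banerjee (2002). The root-$T$ limit stated there thus cannot hold uniformly over his model, for any estimator. We do not use that limit. Its proof replaces the covariance matrix of the regressors within a bin, which shrinks with the bin, by their overall covariance matrix.

The known-support parts of our theorems agree with Yu (2014) and Chen and Gao (2025), and are included as a benchmark. Chen and Gao also treat unknown level sets inside a known domain, and attain $T^{-s/(2s+1)}$ under smoothness conditions. Here the surface is the edge of the data, and Theorem 2 gives a polynomially larger lower bound when $N=T$ and $l\ge2s+5$. To our knowledge the second term of (2) is new, both as a lower and as an upper bound.

Lower bounds from mixtures of many local perturbations are due to Birgé and Massart (1995), among others, and Robins et al. (2009) use correlated perturbations of two functions. Our example adds the cancellation (5), which is adapted to a moving support, and the second scale $h$.

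The upper bound uses a tail estimate for the gap between a convex body and its sample hull (Lemma 3). Its integrated form is the missing volume bound of Bárány and Larman (1988), and it is a probabilistic relative of the volume-sensitive count of Macbeath regions by Arya et al. (2019). We prove it with the logarithmic Laplace transform, a device used in convex geometry by Klartag (2006).

# 4 Conclusion

When a smooth density stays positive up to the edge of a convex support, the average derivative depends jointly on the regression function and on that edge. With two derivatives of the regression function, ignorance of the support leaves the minimax rate unchanged for up to eight regressors and slows it from nine on. Enough further observations of the regressors remove the loss.

Our estimator is designed to establish the rate, and it requires $s$ and $M$. We have not studied its limit distribution or its small sample performance.

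# Tables

**Table 1: Exponents for $s=2$, from Corollary 1**

| Number of regressors $l$ | 2 to 8 | 9 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| Rate exponent, $S$ known | 0.400 | 0.400 | 0.400 | 0.400 | 0.400 |
| Rate exponent, $S$ unknown, $N=T$ | 0.400 | 0.388 | 0.364 | 0.277 | 0.224 |
| Sample size exponent $\max(1,\alpha)$ | 1 | 1.056 | 1.185 | 1.837 | 2.496 |

# Appendix

We use twice the following consequence of the separation theorem. If a finite set meets every closed orthant with vertex $x$, then its convex hull contains $x$. We write $|\cdot|$ also for Lebesgue measure.

**Lemma 1** *Step 1 fails with probability at most $Ce^{-cN}$. Given a successful outcome of Step 1, for every $x\in S$,*

$$E|\hat f(x)-f_0(x)|^2+E|\widehat{Df}(x)-Df_0(x)|^2\le CN^{-2s/(2s+1)} .$$

**Proof of Lemma 1:** The set $S$ has volume at least $1/M$ and surface area at most $2l$. Its inradius is thus at least $1/(2lM)$, and it contains a cube of side $6r$. Divide this cube into $3^l$ equal cubes. Except with probability $Ce^{-cN}$, every corner cube contains a point of group $I_1$. The hull then contains the central cube, and hence a ball of radius $r$.

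The ball in Step 2 has radius $rh_f$ and lies within $Ch_f$ of $x$. The projection reproduces the Taylor polynomial of $f_0$ at $x$ of degree $\beta-1$. By scaling, the value and gradient before truncation have bias at most $Ch_f^{\beta-1}$ and variance at most $C/(Nh_f^{l+2})$. Truncation cannot increase the errors. Finally, $(\beta-1)/(2\beta+l)=s/(2s+1)$. ∎

In Lemmas 3 to 5 we condition on a successful outcome of Step 1.

**Lemma 2** *We have $\tau\le\rho$, $\max_{j\ge1}R_j\rho_j\le CT^{-c}$, and*

$$\sum_{j=0}^J\left\{v_j^{s-1}\rho_j^2+\tau v_j^{s-2}\rho_j^2+\left(\frac b{TNv_j^3\rho_j^k}\right)^{1/2}\right\}\le C\epsilon .\tag{6}$$

**Proof of Lemma 2:** Let $\underline\rho=(b/(TN))^{1/(k+2s+5)}$, so that $\epsilon=\max\{T^{-s/(2s+1)},\underline\rho^{\,s+1}\}$. Since $N\ge T$ and $s\ge2$,

$$T^{-c}\ge\underline\rho\ge N^{-\frac{2(k+3)}{(k+2)(k+9)}}\ge\tau.\tag{7}$$

Hence $\tau\le\rho$, and $J$ is of order $\log T$. We claim that

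$$(\rho^+/\rho^-)^k=\frac{TN}b\,v^{2s+3}\min\{v^{k/2},v^k\tau^{-k/2}\}\ge T^c.\tag{8}$$

Suppose first that $\tau\le v$, so the minimum is $v^{k/2}$. If $k<4s$, use $v\ge T^{-1/(2s+1)}$ and $TN/b\ge T^{1+(k+4)/(k+2)}$. They bound the expression below by $T$ to the positive power $\frac{k+4}{k+2}-\frac{k+4}{4s+2}$. If $k\ge4s$, use $v\ge\underline\rho^{\,1+1/s}$. This gives the lower bound $\underline\rho^{\,-(k(s-1)-6)/(2s)}$, and $k(s-1)\ge8$.

Suppose next that $\tau>v$. Then $T^{-2/(k+3)}>T^{-1/(2s+1)}$, so $k\ge4s\ge8$. The expression is at least $\underline\rho^{\,(k+3)/s}\tau^{-k/2}$. By (7), this is at least $N$ to the power

$$\frac k{k+3}-\frac{(k+3)^2}{(k+2)(k+9)}=\frac{2k^2-9k-27}{(k+2)(k+3)(k+9)}>0 .$$

This proves (8).

Each of the three sequences in (6) is geometric in $j$. At $j=0$ each is at most $\epsilon$, because $\tau\le\underline\rho\le\rho$. At $j=J$ we have $v/2<v_J\le v$. There the first two are at most $\epsilon\rho^-/\rho^+$, and the third is at most $C\epsilon(\rho^-/\rho^+)^{k/4}$. So the $j$th terms are at most $C\epsilon T^{-cj/J}\le C\epsilon e^{-c'j}$, which gives (6).

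Finally, $\rho_j\le\max\{\rho,v^{1/2}\}\le T^{-c}$. Also (6) gives $\tau v_j^{s-2}\rho_j^2\le C\epsilon\le Cv_j^s$, so $\tau\rho_j/v_j\le C\tau^{1/2}$. These two bounds control $R_j\rho_j$. ∎

Write $q=g-\hat g\ge0$ for the gap between the support and the hull.

**Lemma 3** *For every $\lambda>0$,*

$$E\,|\{z\in\Omega_1:q(z)>\lambda\}|\le CN^{-2}\lambda^{-(k+2)} .$$

*In particular, $E|\{z\in\Omega_1:q(z)>\tau\}|\le C\tau$ and $E\int_{\Omega_1}q\le Cb$.*

**Proof of Lemma 3:** We use the following consequence of Lovász and Vempala (2007, Theorem 5.14). There are $c_k,C_k>0$ such that a log-concave density $\pi$ on $\mathbb R^k$, with mean $z$ and covariance $\Gamma$, satisfies $\pi\ge e^{-C_k}\pi(z)$ on the ellipsoid $z+\Gamma^{1/2}\{|w|\le c_k\}$.

We may assume $\lambda\le\sqrt l$. Let $\mu=c\lambda$, with $c$ so small that $\mu\le r/2$ and $(C_k+1)\mu\le\lambda$. For $p\in\mathbb R^k$ put

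$$\Lambda(p)=\mu\log\int_{\Omega_2}\exp\{(g(y)+p\cdot y)/\mu\}\,dy .$$

Let $\pi_p$ be the log-concave density on $\Omega_2$ proportional to the integrand, and let $\Gamma_p$ be its covariance. Its mean is $D\Lambda(p)$, and $D^2\Lambda(p)=\Gamma_p/\mu$ is positive definite.

Let $z\in\Omega_1$. Restricting the integral to the ball of radius $r/24$ about $z+rp/(12|p|)$ gives $\Lambda(p)-p\cdot z\ge r|p|/24-C$. Also $\Lambda(0)\le C$. So $\Lambda(p)-p\cdot z$ has a unique minimiser $p(z)$, with $|p(z)|\le C$ and $D\Lambda(p(z))=z$. Changing variables from $z$ to $p$,

$$\int_{\Omega_1}\frac{dz}{\det\Gamma_{p(z)}}=\mu^{-k}|p(\Omega_1)|\le C\mu^{-k}.\tag{9}$$

Let $\mathcal E$ be the ellipsoid above for $\pi_{p(z)}$. Then $\mathcal E\subset\Omega_2$, and

$$g(y)\ge g(z)-p(z)\cdot(y-z)-C_k\mu\qquad(y\in\mathcal E).$$

Cut $\mathcal E$ into $2^k$ orthants along its principal axes. Above each one, the layer $g(y)-\mu\le t\le g(y)$ lies in $S$ and has probability at least $c\mu(\det\Gamma_{p(z)})^{1/2}$.

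Suppose that each of these layers contains a point of group $I_3$. Then $z$ is a convex combination of their projections. In the same combination of their heights the linear terms cancel, so $\hat g(z)\ge g(z)-(C_k+1)\mu\ge g(z)-\lambda$. Therefore

$$\Pr(q(z)>\lambda)\le2^k\exp\{-cN\mu(\det\Gamma_{p(z)})^{1/2}\}\le\frac C{N^2\mu^2\det\Gamma_{p(z)}} .$$

Integrating and using (9) proves the first claim. The others follow by taking $\lambda=\tau$, and by integrating $C\min\{1,(b/\lambda)^{k+2}\}$ over $\lambda$. ∎

**Lemma 4** *Let $j\ge1$ and $|w|\le\rho_j$. Put $d_\pm(z)=q(z\pm w)-q(z)$ and $\bar q=\min(q,\tau)$. Then $V_j\ge0$ and*

$$\int_{\Omega_0}V_j(z,w)\,dz\le CR_j|w|^2,\qquad\int_{\Omega_0}|d_++d_-|\le C|w|^2,$$

$$\int_{\Omega_0}(\bar q(z+w)-\bar q(z))^2dz\le C\tau|w|^2 .$$

**Proof of Lemma 4:** By Lemma 2, all arguments below lie in $\Omega_1$. Let $\psi$ be $g$ or $\hat g$. By concavity, for almost every $z$,

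$$0\le Z(z,w):=\psi(z)+D\psi(z)\cdot w-\psi(z+w)\le(D\psi(z)-D\psi(z+w))\cdot w .$$

The integral of the right side over $\Omega_0$ is at most $L|w|\,|\Omega_0\triangle(\Omega_0+w)|\le C|w|^2$. The same argument applies with $-Rw$ in place of $w$, for $1\le R\le R_j$. Hence

$$\psi(z)-\frac{R\psi(z+w)+\psi(z-Rw)}{R+1}=\frac{RZ(z,w)+Z(z,-Rw)}{R+1}$$

is nonnegative and has integral at most $CR|w|^2$. Taking $R=R_j$ and $\psi=\hat g$ gives the first bound. Taking $R=1$ for both functions gives the second.

For the third, $(\bar q(z+w)-\bar q(z))^2\le(\bar q(z+w)-\bar q(z))d_+(z)$. Since $d_+(z)=-d_-(z+w)$, the integral of the right side is

$$-\int_{\Omega_0+w}\bar q\,d_--\int_{\Omega_0}\bar q\,d_+ .$$

As $|\bar q\,d_-|\le2L\tau|w|$, replacing $\Omega_0+w$ by $\Omega_0$ changes this by at most $C\tau|w|^2$. The second bound completes the proof. ∎

Let $F_j=F*\Psi_j$. For $j\ge1$, $\Psi_j$ annihilates polynomials of degree below $s$. Taylor's formula then gives

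$$\|\partial_e^iF_j\|_\infty\le Cv_j^{s-i}\quad(j\ge1,\ i=0,1,2),\qquad\sum_{j=0}^J\|\partial_eF_j\|_\infty\le C.\tag{10}$$

Define

$$t_j(z,w)=\hat g(z)+\min\{q(z+w),\tau_j\},\qquad\theta_j=\int_{G_j}F_j(z,t_j(z,w))\,dz\,\nu_j(dw).$$

**Lemma 5** *(i) The function $A_j$, and the functions $B_j(x,\cdot)$ for $x\in S$, vanish outside $S$.*

*(ii) $E\big|\sum_{j=0}^J\theta_j-\theta(\chi,e)\big|\le C\epsilon$.*

**Proof of Lemma 5:** (i) These functions are averages of kernels placed at points $(z,\hat g(z)+t)$, where $(z,w)\in G_j$ and $0\le t\le\min\{q(z+w),\tau_j\}$. We claim that $t\le q(z)+v_j$. This is clear for $j=0$. For $j\ge1$, the concavity of $g$ and $q\ge0$ give

$$q(z)\ge\frac{R_j}{R_j+1}\,q(z+w)-V_j(z,w)\ge t-\frac\tau{R_j+1}-\frac{v_j}2\ge t-v_j .$$

Each kernel in $\Psi_j$ has a bandwidth $v'\in[v_j,\rho]$. Placed at the above point, it is supported on points $(z',t')$ with $|z'-z|\le v'/L$ and

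$$0\le r/2-3v'\le t'\le g(z)+v_j-2v'\le g(z)-v'\le g(z').$$

All such points lie in $S$.

(ii) We have $\sum_jF_j=F*K_{v_J}$, which is uniformly within $Cv^s=C\epsilon$ of $F$. It remains to compare $\theta_j$ with $\theta_j^0=\int_{\Omega_0}F_j(z,g(z))\,dz$. For $j=0$ they are equal.

For $j\ge1$, let $G'$ be the part of $G_j$ on which $q(z)$, $q(z+w)$ and $q(z-w)$ are all at most $\tau$. Put $\ell=|\{z\in\Omega_1:q(z)>\tau\}|$. By Markov's inequality and Lemma 4, the complement of $G'$ in $\Omega_0\times\{|w|\le\rho_j\}$ has $dz\,\nu_j(dw)$-measure at most $C(R_j\rho_j^2/v_j+\ell)$. By (10), its contribution to $\theta_j-\theta_j^0$ is at most $Cv_j^s$ times this measure.

The set $G'$ is invariant under $w\mapsto-w$, and on it $t_j(z,\pm w)=g(z)+d_\pm(z)$. Its contribution is therefore half the integral over $G'$ of

$$F_j(z,g+d_+)+F_j(z,g+d_-)-2F_j(z,g).$$

Compare $g+d_-$ with $g-d_+$ and use (10). This bounds the absolute value of the display by $C(v_j^{s-1}|d_++d_-|+v_j^{s-2}d_+^2)$. On $G'$ we have $d_+=\bar q(z+w)-\bar q(z)$, so Lemma 4 applies. Adding the two contributions,

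$$|\theta_j-\theta_j^0|\le C\big(v_j^{s-1}\rho_j^2+\tau v_j^{s-2}\rho_j^2+v_j^s\ell\big).$$

Sum over $j$, using (6) and $E\ell\sum_jv_j^s\le C\tau\rho^s\le C\epsilon$. ∎

The next two lemmas concern the example of Section 3.2, and their constants do not depend on $\kappa$. We replace the sample by two independent Poisson processes on $S$. One has intensity $4N$ and no responses. The other has intensity $4T$, and its points carry independent $\mathcal N(m(x),\sigma^2)$ responses. Put $n=4N+4T$.

Consider the data above one block. Let $P_*$ be their law when the block is idle, and let $\|\cdot\|$ be the norm of $L^2(P_*)$. Every possible $\gamma$ satisfies $\gamma\le2H\Phi$. The likelihood ratio of $(\gamma,m)$ to $P_*$ is therefore

$$\mathcal L=e^{\,n\int(2H\Phi-\gamma)}\ \Pi\ \prod_i1\{t_i\le\gamma(z_i)\},\qquad\Pi=\prod_i\exp\left\{\frac{y_im(x_i)}{\sigma^2}-\frac{m(x_i)^2}{2\sigma^2}\right\},$$

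where the product defining $\Pi$ runs over the points with responses. Using $\varrho\le h$ and $Nh^{k+2}\le1$, and restricting integrals to the block,

$$\|\mathcal L\|^2=\exp\left\{n\int(2H\Phi-\gamma)+4T\int_S(e^{m^2/\sigma^2}-1)\right\}\le e^{CNh^{k+2}+CTh^k\varrho^{2s+1}}\le C.\tag{11}$$

Fix $U$. Then $\mathcal L$ is a product of one factor for each cell and a factor $\mathcal L^0$ for the rest of the block, and these are independent under $P_*$. Integrating the factor of a cell against $\frac18\pm Q$ gives a function that we write as $p\pm\Delta$.

**Lemma 6** *The functions $p$ and $\Delta$ are orthogonal. We have $\Delta=0$ unless all points above the cell have $t\le HU+a$ and at least one has $t\ge HU-a$. Moreover,*

$$\|\Delta\|^2\le C\kappa^2\,TN\,a\,\varrho^{2k+2s+1}.$$

**Proof of Lemma 6:** Reversing the signs of all responses preserves $P_*$, and acts on the likelihood like reversing the signs of $(\zeta,\eta)$. Since $Q$ is odd in $(\zeta,\eta)$, this fixes $p$ and reverses $\Delta$. Orthogonality follows.

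Because $\int\phi=0$, the exponential factor of the cell is $e^{n\varrho^kH(2-U)}$, which is bounded and free of $(\xi,\zeta,\eta)$. The factor $\Pi$ is free of $\xi$. The indicators restrict $\xi$ to the possibly empty interval

$$\{\xi:\ t_i-HU\le a\xi\phi(z_i)\text{ for all points above the cell}\}.$$

In particular $\Delta=0$ if some $t_i>HU+a$. Using (5), integrate first over $\xi$ and then by parts in $(\zeta,\eta)$. Up to signs and the exponential factor, $\Delta$ is a sum of at most two terms

$$\iint W(\xi^*,\zeta,\eta)\,(\partial_\zeta-\xi^*\partial_\eta)\Pi\ d\zeta\,d\eta,$$

one for each endpoint $\xi^*$ of the interval that lies in $(-1,1)$. At such an endpoint, some point $i^*$ satisfies $t_{i^*}-HU=a\xi^*\phi(z_{i^*})$. This proves the second claim.

By (4),

$$\dot m(x):=(\partial_\zeta-\xi^*\partial_\eta)m(x)=\kappa\varrho^{s-1}\phi(z)\,\omega\!\left(\frac{t-HU}\varrho\right)\big[t-HU-a\xi^*\phi(z)\big].$$

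This function is bounded by $C\kappa\varrho^s$, and it vanishes at $x_{i^*}$. Hence

$$(\partial_\zeta-\xi^*\partial_\eta)\Pi=\sigma^{-2}\,\Pi\sum_{i\ne i^*}\dot m(x_i)(y_i-m(x_i)),$$

where the sum runs over points with responses.

Condition on the positions of the points, which determine $\xi^*$ and $i^*$. Under $P_*$ the responses are independent $\mathcal N(0,\sigma^2)$. Weighting by $\Pi^2$ shifts their means to $2m(x_i)$ and multiplies the total mass by $\exp\{\sum m(x_i)^2/\sigma^2\}$. The second moment of the last display is thus

$$\sigma^{-4}e^{\sum m(x_i)^2/\sigma^2}\Big\{\sigma^2\sum_{i\ne i^*}\dot m(x_i)^2+\Big(\sum_{i\ne i^*}\dot m(x_i)m(x_i)\Big)^2\Big\}\le\sigma^{-2}e^{2\sum m(x_i)^2/\sigma^2}\sum_{i\ne i^*}\dot m(x_i)^2 .$$

Let $n_1$ count the points above the cell that have a response and satisfy $|t-HU|\le2\varrho$. Let $n_2$ count the ordered pairs of distinct points above the cell in which the first satisfies $|t-HU|\le a$ and the second is counted by $n_1$. By Minkowski's inequality,

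$$E_*(\Delta^2\mid\text{positions})\le C\kappa^2\varrho^{2s}\,n_2\,e^{C\varrho^{2s}n_1}.$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.4) computes the expectation of a sum over distinct pairs by integrating against the product of the intensity measures, with the two points added to the process. As $n_1$ is Poisson with mean at most $16T\varrho^{k+1}$, it gives

$$E_*\big(n_2e^{C\varrho^{2s}n_1}\big)\le(2na\varrho^k)(16T\varrho^{k+1})\,e^{2C\varrho^{2s}}e^{C'T\varrho^{k+2s+1}}.$$

The exponentials are bounded because $T\varrho^{k+2s+1}\le Nh^{k+2}\le1$. ∎

**Lemma 7** *The total variation distance between the laws of the Poisson data under the two priors is at most $C\kappa^{3/2}$.*

**Proof of Lemma 7:** Index the cells of a block by $j$, and put $\mathcal L_{\pm,U}=\mathcal L^0\prod_j(p_j\pm\Delta_j)$. On expanding, $\mathcal L_{+,U}-\mathcal L_{-,U}$ is twice the sum of the terms with an odd number of factors $\Delta_j$. These terms are orthogonal, by independence and Lemma 6. Therefore

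$$\|\mathcal L_{+,U}-\mathcal L_{-,U}\|^2\le4\|\mathcal L^0\|^2\sum_j\|\Delta_j\|^2\prod_{j'\ne j}\|p_{j'}+\Delta_{j'}\|^2\le4\|\mathcal L_{+,U}\|^2\sum_j\|\Delta_j\|^2 .$$

The last step holds because a likelihood ratio has norm at least one. By (11) and the convexity of the norm, $\|\mathcal L_{+,U}\|\le C$.

Let $t_{\max}$ be the largest value of $t$ among the points above the central cube. By Lemma 6, $\mathcal L_{+,U}=\mathcal L_{-,U}$ unless such points exist and $|t_{\max}-HU|\le a$. For given data, this confines $U$ to an interval of length $2a/H$. The Cauchy–Schwarz inequality gives

$$\Big\|\int_0^1(\mathcal L_{+,U}-\mathcal L_{-,U})\,dU\Big\|^2\le\frac{2a}H\int_0^1\|\mathcal L_{+,U}-\mathcal L_{-,U}\|^2\,dU .$$

Under the two priors, the data above the block have densities $\frac12+\frac12\int_0^1\mathcal L_{\pm,U}\,dU$ with respect to $P_*$. Both are at least $1/2$, so their squared Hellinger distance is at most the left side of this display.

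The blocks are independent, squared Hellinger distance is subadditive over products, and there are at most $\varrho^{-k}$ cells in all. The total squared Hellinger distance is therefore at most

$$C\varrho^{-k}\,\frac aH\,\kappa^2TNa\varrho^{2k+2s+1}=C\kappa^3\,\frac{TN\varrho^{k+2s+5}}{h^2}\le C\kappa^3 .$$

Total variation is bounded by the Hellinger distance. ∎

**Proof of Theorem 1:** Since $\delta$ is bounded, Lemma 1 allows us to assume that Step 1 succeeds. By the same lemma, the last term in Definition 1 estimates the last term of (1) with mean absolute error at most $C(N^{-s/(2s+1)}+T^{-1/2})\le C\epsilon$. By (3) and Lemma 5(ii), it remains to show that $\sum_jE|\hat\theta_j-\theta_j|\le C\epsilon$.

Condition on groups $I_1,I_2,I_3$. For a bounded function $\psi$ vanishing outside $S$,

$$E(\chi(X)Y\psi(X))=\int F\psi,\qquad E(\chi(X)Y\psi(X))^2\le C\int\psi^2 .\tag{12}$$

Lemma 5(i) lets us apply (12) to our kernels. Integrating over $t$ and substituting $z=y-w$ gives

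$$\bar A_j(x'):=A_j(x')+\int_SB_j(x,x')\,dx=\int_{G_j}\Psi_j\big((z,t_j(z,w))-x'\big)\,dz\,\nu_j(dw).$$

So $\int F\bar A_j=\theta_j$. For given $x'$, only a set of $z$ of measure $Cv_j^k$ contributes. Hence $\|\bar A_j\|_\infty\le C/v_j$. Also $\|\bar A_j\|_1\le C$, and so $\|\bar A_j\|_2^2\le C/v_j$.

The definition of $B_j$ gives

$$\int|B_j(x,x')|\,dx'\le\frac C{v_j},\qquad\int|B_j(x,x')|\,dx\le\frac C{v_j},$$

$$|B_j(x,x')|\le\frac C{v_j^2\rho_j^k},\qquad\Big|\int B_j(x,x')F(x')\,dx'\Big|\le\|\partial_eF_j\|_\infty .$$

For the third bound, $|\partial_e\Psi_j|\le Cv_j^{-k-2}$, and the contributing $w$ have $\nu_j$-measure at most $C(v_j/\rho_j)^k$. This includes $j=0$, since $\rho_0=v_0$. Within $S$, $B_j(x,\cdot)$ is nonzero only for $x$ in a set of volume at most $\int_{\Omega_1}q$. Hence

$$\int_S\int B_j(x,x')^2\,dx'\,dx\le\frac C{v_j^3\rho_j^k}\int_{\Omega_1}q .\tag{13}$$

Let $e_f=\|f/\hat f-1\|_{L^2(S)}$. Averaging the braces in Definition 1 over $X_i$ gives

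$$\bar A_j(x')+\int_SB_j(x,x')\big(f(x)/\hat f(x)-1\big)\,dx .$$

The integral of the second term against $F$ is at most $\|\partial_eF_j\|_\infty e_f$ in absolute value. This bounds the conditional bias of $\hat\theta_j$ for $\theta_j$. By Schur's test, the same term has $L^2$ norm at most $Ce_f/v_j$.

Now apply the Hoeffding decomposition to the two-sample statistic $\hat\theta_j$. Its projection on group $I_5$ has variance at most $C(v_j^{-1}+e_f^2v_j^{-2})/T$. Its projection on group $I_4$ has variance at most $C\|\partial_eF_j\|_\infty^2/N$. The degenerate part does not involve $A_j$, and its variance is at most $C/(TN)$ times (13). The conditional mean of $|\hat\theta_j-\theta_j|$ is therefore at most

$$C\left\{\frac1{\sqrt{Tv_j}}+\frac{e_f}{\sqrt T\,v_j}+\|\partial_eF_j\|_\infty\big(e_f+N^{-1/2}\big)+\left(\frac{\int_{\Omega_1}q}{TNv_j^3\rho_j^k}\right)^{1/2}\right\}.$$

Sum over $j$ and take expectations. As $Tv^{2s+1}\ge1$, the first terms sum to at most $C\epsilon$ and the second to at most $Ce_f$. Lemma 1 gives $Ee_f\le C\epsilon$. The third terms are handled by (10), and the fourth by Jensen's inequality, Lemma 3 and (6). This proves the first statement.

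If $S$ is given, take $v=T^{-1/(2s+1)}$ and estimate $\theta(\chi,e)$ by the mean over $I_5$ of

$$\chi(X_i)Y_i\int_{\Omega_0}K_v\big((z,g(z))-X_i\big)\,dz .$$

The kernel is supported in $S$ as in Lemma 5(i). By (12), the bias is $O(v^s)$ and the variance is $O(1/(Tv))$. The last term of (1) is estimated as before. ∎

**Proof of Theorem 2:** First let $S=[0,1]^l$, $v=T^{-1/(2s+1)}$ and $m=\pm\kappa v^s\omega((1-x_l)/v)$. For small $\kappa$ these functions satisfy A2, and $\delta_l=\pm\kappa v^s$. The Kullback–Leibler divergence between the two samples is at most $C\kappa^2Tv^{2s+1}=C\kappa^2$, whatever $N$ is. For small $\kappa$ their total variation distance is at most $1/2$, so the sign of $\tilde\delta_l$ is wrong with probability at least $1/4$ under one of them. This proves the second statement, and also the first when the first term of (2) is the larger.

Otherwise, use the example. Since $m$ vanishes at $x_l=0$, integrating $\partial m/\partial x_l$ vertically and using (4) gives

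$$|S|\,\delta_l=c\kappa^2\varrho^{s+1+k}\sum(\xi\zeta+\eta),$$

where the sum runs over the cells of the blocks that are not idle. Two integrations by parts give

$$\int(\xi\zeta+\eta)\Big(\frac18\pm Q\Big)=\pm\int W\,(\partial_\zeta-\xi\partial_\eta)\zeta=\pm\int W .$$

The $h^{-k}$ block sums are independent and identically distributed. After division by the number $(h/2\varrho)^k$ of cells in a block, they are bounded by $2$ and have mean $\pm\frac12\int W$.

Fix $\kappa$ so small that the distance in Lemma 7 is at most $1/4$. By Chebyshev's inequality and $|S|\le1$, we have $\pm\delta_l\ge c\epsilon$ with probability tending to one under the prior $\pm$.

Since $|S|\ge1/2$, the two Poisson processes contain at least $N$ and $T$ points with probability tending to one, uniformly over the parameters. On that event, random selection of points produces a sample of the original kind. Apply $\tilde\delta$ to it and choose between the priors according to the sign of $\tilde\delta_l$. The two error probabilities of this test sum to at least $3/4$. Hence the probabilities of $\{|\tilde\delta-\delta|\ge c\epsilon\}$ under the two priors sum to at least $3/4-o(1)$. For large $T$, some distribution in the support of one prior gives this event probability at least $1/4$. ∎

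**Proof of Corollary 1:** By Theorems 1 and 2, the minimax risk is of order $\epsilon$. The second term of (2) is at most a constant times the first exactly when $N$ is at least a constant times $T^\alpha$.

The exponent $\alpha$ increases with $l$. Its numerator minus its denominator equals $-12$ at $l=2s+4$, and equals $2s^2+8s-14>0$ at $l=2s+5$. So $\alpha\le1$ exactly when $l\le2s+4$. Putting $N=T$ in (2) gives the stated rate. ∎
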